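# Mutual Inversion: Which Dual Readouts of a Diffusion Model Are Coherent?

Claude

*Autonomous unpublished manuscript*

## Abstract

An out-of-distribution (OOD) detector is inverted when the model of one dataset gives a second dataset a lower mean score than its own data. The usual explanation is that the second dataset is simpler. This can be right only if two datasets never invert each other, a property we call *coherence*. We characterize the coherent detectors built from the residual and Jacobian of the Bayes denoiser at finitely many noise levels. Adding any nonconstant Jacobian statistic to reconstruction error, with any nonzero weight, destroys coherence. Every pattern of inversions among any number of datasets then occurs. Among detectors that see only the residual norm and the top $K<d$ eigenvalues, only weighted reconstruction is coherent. The spectrum can nevertheless be used coherently. At one noise level, the rotation-invariant polynomial coherent detectors form, up to constants, a cone with exactly $d$ extreme rays. One ray is reconstruction. The other $d-1$ are proper scoring rules that arise from nonconcave functions of the posterior covariance.

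## 1 Introduction

OOD benchmarks often use each dataset both as in-distribution (ID) data and as OOD data. Javid et al. (2026) report such a table for their detector DUO and twelve baselines. Many entries are below chance, but no method is below chance in both directions of a pair. In their ablation, reconstruction alone has AUROC 0.148 for CIFAR-10 against SVHN, and 0.993 with the roles exchanged.

For reconstruction there is a reason. By their Proposition 1, the mean score can invert only when the OOD data are easier to denoise. All failures therefore point down a single ranking of datasets. DUO adds a second readout, the leading spectrum of a Jacobian, to correct these failures. We ask whether the ranking survives: **which ways of combining the residual with the Jacobian never let two datasets invert each other?**

We answer this for the readouts of the Bayes denoiser, on which the theory of DUO is based. Our contributions are:

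- We show that coherence is equivalent to the score being a proper scoring rule (Theorem 1), and we characterize all coherent fusions (Theorem 2).
- We show that additive fusions realize every inversion table (Corollary 1), and that no nonlinear use of the top $K<d$ eigenvalues is coherent (Theorem 3). DUO's standardization does not restore coherence (Proposition 1).
- We list all rotation-invariant polynomial coherent detectors at one noise level (Theorem 4).

## 2 Background and problem setup

**Bayes readouts.** All data laws are compactly supported on $\mathbb R^d$. Let $Z\sim\mathcal N(0,I_d)$, let $\varphi_\sigma$ be the density of $\sigma Z$, and put $p_\sigma=p*\varphi_\sigma$. For $X\sim p$, the posterior given $X+\sigma Z=y$ has mean $D_{p,\sigma}(y)$ and covariance $C_{p,\sigma}(y)$. With $J=\nabla D$, the identities of Tweedie and Miyasawa read

$$D=y+\sigma^2\nabla\log p_\sigma,\qquad C=\sigma^2J=\sigma^2I+\sigma^4\nabla^2\log p_\sigma. \tag{1}$$

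**Detectors.** Fix noise levels $0<\sigma_1<\dots<\sigma_T$. A *detector* assigns to each ID law $p$ the score

$$s_p(x)=\sum_{\tau=1}^T\mathbb E\,\Phi_\tau\big(x-D_{p,\sigma_\tau}(x+\sigma_\tau Z),\ C_{p,\sigma_\tau}(x+\sigma_\tau Z)\big). \tag{2}$$

Each *fusion rule* $\Phi_\tau(r,C)$ is a real function on $\mathbb R^d\times\mathbb S_+$, where $\mathbb S_+$ is the positive semidefinite cone. We assume that it is Lipschitz on each ball, with a constant polynomial in the radius. We also assume that it is continuously differentiable on $\mathbb R^d\times\mathcal O$, where $\mathcal O$ is the set of positive definite matrices with distinct eigenvalues.

This covers reconstruction, $\Phi=|r|^2$, and the top-$K$ spectral mass of $C$ or of $J^\top J$. It also covers nonlinear combinations of them.

**Inversion.** Write

$$S(p,q)=\int s_p\,dq,\qquad \Delta(p,q)=S(p,q)-S(p,p).$$

The ordered pair $(p,q)$ is *inverted* if $\Delta(p,q)<0$. Standardizing the total score on ID data does not change this sign. A detector is *coherent* if $(p,q)$ and $(q,p)$ are never both inverted. It is *proper* if $S(p,q)\ge S(q,q)$ for all $p,q$. Inversion compares two datasets under one model, whereas propriety compares two models on one dataset.

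## 3 Coherent dual readouts

### 3.1 From pairs to tables

**Theorem 1 (Coherence and propriety).** *For a detector $s$, the following are equivalent.*

*(a) It is coherent.*

*(b) It is proper.*

*(c) There is a real function $H$ on laws such that $\Delta(p,q)<0$ implies $H(q)<H(p)$.*

*If neither $s$ nor $-s$ is coherent, then every inversion table occurs: for every $n$ and all signs $(\varepsilon_{ij})_{i\ne j}$, there are laws $P_1,\dots,P_n$ with $\operatorname{sign}\Delta(P_i,P_j)=\varepsilon_{ij}$.*

Statement (c) says that some notion of dataset complexity accounts for the direction of every inversion. Coherence is exactly the condition for such a notion to exist. Appendix A.1 gives the proof.

### 3.2 The form of a coherent fusion

For $g:\mathbb S_+\to\mathbb R$ whose gradient is continuous up to the boundary, define

$$\Phi_g(r,C)=g(C)+\langle\nabla g(C),\,rr^\top-C\rangle. \tag{3}$$

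The choice $g=\operatorname{tr}$ gives reconstruction.

**Theorem 2 (Characterization).** *A detector is coherent if and only if $\Phi_\tau=\Phi_{g_\tau}$ at every level, for functions $g_\tau$ such that*

$$H(p)=\sum_\tau\int g_\tau\big(C_{p,\sigma_\tau}(y)\big)\,p_{\sigma_\tau}(y)\,dy \tag{4}$$

*is concave in $p$. Concavity of $H$ holds if every $g_\tau$ is concave with $\nabla g_\tau\succeq0$. When $T=1$, the condition $\nabla g\succeq0$ is necessary.*

In a coherent detector, the covariance chooses the quadratic form in which the residual is measured. That choice fixes the additive covariance term, up to a constant. A departure from (3) at one noise level cannot be cancelled at another. Appendices A.2 and A.3 give the proof.

**Corollary 1 (Additive fusion).** *Let $\Phi_\tau(r,C)=a_\tau|r|^2+\psi_\tau(C)$, with at least one $\psi_\tau$ nonconstant. Then every inversion table occurs.*

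*Proof.* If such a rule has the form (3), then $\nabla g_\tau=a_\tau I$, which makes $\psi_\tau$ constant. Hence neither $s$ nor $-s$ is coherent. ∎

For the covariance trace alone, two distant translates of a two-point law along its axis already invert each other. The corollary shows that no finite weight on reconstruction removes mutual inversion.

## 4 Analysis of spectral readouts

### 4.1 Eigenvalues without eigenvectors

**Theorem 3 (Eigenvalue readouts).**

*(i) Let $K<d$, and let each $\Phi_\tau$ depend only on $|r|$ and the $K$ largest eigenvalues of $C$. The detector is coherent if and only if $\Phi_\tau=c_\tau|r|^2+\mathrm{const}$ with $c_\tau\ge0$ for every $\tau$.*

*(ii) Let $T=1$, and let $\Phi$ depend only on $|r|$ and all $d$ eigenvalues. The detector is coherent if and only if*

$$\Phi=\psi(\operatorname{tr}C)+\psi'(\operatorname{tr}C)\,(|r|^2-\operatorname{tr}C) \tag{5}$$

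*for a concave nondecreasing $\psi$.*

The leading eigen*vectors* can be used coherently. Let $P_K$ project onto the top $K$ eigenvectors, with ties broken measurably. For $\theta\in[0,1]$, consider

$$\Phi=|r|^2-\theta|P_Kr|^2.$$

This is (3) for the concave function $g=\operatorname{tr}C-\theta\sum_{k\le K}\lambda_k(C)$, with supergradient $I-\theta P_K\succeq0$. The rule jumps at eigenvalue crossings, but inequality (11) below still applies. So it is proper, and hence coherent. It discounts the error along the sensitive directions.

### 4.2 Polynomial readouts

One might expect concavity of $g$ to be necessary at a single level, as it is in (5). It is not. Take $T=1$ and rescale so that $\sigma=1$ and $C=J$. Let $E_k(J)$ be the $k$-th elementary symmetric polynomial of the eigenvalues, and set

$$g_K(J)=\sum_{k=1}^K\binom dk^{-1}E_k(J),\qquad K=1,\dots,d.$$

**Theorem 4 (The polynomial cone).** *Let $\Phi$ be a polynomial with $\Phi(Or,OCO^\top)=\Phi(r,C)$ for all orthogonal $O$. The detector is coherent if and only if*

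$$\Phi=\mathrm{const}+\sum_{K=1}^d\alpha_K\Phi_{g_K}\qquad\text{with all }\alpha_K\ge0.$$

*With $\xi(y)=D(y)-y$, the score of $\Phi_{g_K}$ is*

$$s_p(x)=\mathbb E\Big[(K+1)\binom dK^{-1}E_K(J)+\xi^\top\nabla g_K(J)\,\xi\Big]-1, \tag{6}$$

*where $J$ and $\xi$ are evaluated at $x+Z$.*

For $K=1$, (6) is Stein's unbiased risk estimate. For larger $K$ it combines a spectral statistic with a residual term, as DUO does, but the residual is weighted by the Jacobian. In the plane, for example,

$$|r|^2+\beta\,\big(r^\top\operatorname{adj}(J)\,r-\det J\big)$$

is coherent exactly when $0\le\beta\le2$.

For $K\ge2$, the function $g_K(tI)=t+\dots+t^K$ is strictly convex in $t\ge 0$. So at a fixed noisy input, reporting a wrong covariance can lower the expected value of $\Phi_{g_K}$. Propriety appears only after averaging over the noise, and it uses the fact that $C$ is the Jacobian of $D$. Appendix B proves Theorems 3 and 4.

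### 4.3 The calibrated fusion

DUO standardizes each per-level statistic on ID data, dividing by its standard deviation plus a stabilizer $\eta$. It sums the reconstruction statistics and takes a convex combination of the sensitivity statistics. Both aggregates are standardized again and fused as $S_\gamma=\gamma z_R+(1-\gamma)z_J$. The coefficients therefore depend on $p$, which (2) does not allow.

**Proposition 1 (Mirror-image datasets).** *Fix $\gamma\in[0,1)$, $\eta\ge0$, $1\le K\le d$, $\epsilon>0$ and the noise levels. Let sensitivity be the noise-averaged top-$K$ mass of one of the following: $C$, $J^\top J$, or the Jacobian Gram of the vector of posterior atom probabilities.*

*There is a four-point law $P$, with mirror image $Q$, such that $S_\gamma$ has a negative mean gap and AUROC at most $2\epsilon$ on both $(P,Q)$ and $(Q,P)$. This holds for every choice of the convex weights.*

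The third statistic is the sensitivity of the branch-probability feature studied by Javid et al.

### 4.4 Branch ambiguity

Let $e_b$ be a unit vector and $B_m=\frac12(\delta_{me_b}+\delta_{-me_b})$. The pair $(B_m,\delta_0)$ is the two-sheet model of Javid et al. with sheets of rank zero. Coherent detectors can correct its inversion, but not at all separations at once.

**Proposition 2 (Two sheets).**

*(i) Every coherent detector with $\Delta(\delta_0,\delta_{e_b})>0$ has $\Delta(B_m,\delta_0)<0$ for all small $m>0$.*

*(ii) Let $m_0>0$. Let $\psi$ be smooth, concave, nondecreasing and nonconstant, and constant on $[m_0^2/2,\infty)$. Then the coherent detector (5) has $\Delta(B_m,\delta_0)>0$ for all $m\ge m_0$ and all $\sigma$.*

Appendix C proves both propositions.

## 5 Related work

**Inversion in OOD detection.** Serrà et al. (2020) attribute likelihood inversion to input complexity, and Caterini and Loaiza-Ganem (2022) to entropy. The entropy argument and Proposition 1 of Javid et al. are instances of the implication (b)⇒(c) in Theorem 1. Zhang et al. (2021) show that a single-sample test must fail against some alternative. That result concerns one direction of a pair, so it does not separate coherent from incoherent detectors. The top-$K$ covariance readout is due to Shoushtari et al. (2026).

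**Scoring rules for means and covariances.** The correspondence between proper scores and concave entropies is classical (Gneiting and Raftery, 2007). Scores of the form (3) with concave $g$ go back to Dawid and Sebastiani (1999), and the sufficient condition in Theorem 2 is this standard argument. Fissler and Ziegel (2019) study translation invariance of scoring functions for such functionals. Step 2 of Appendix A.3 is a form of Osband's principle (Osband, 1985). These works require consistency for each predictive law separately. Here only a sum over noise levels and noisy inputs is constrained, and Theorem 4 shows that the resulting class is strictly larger.

**Local scoring rules.** Reconstruction is, up to an affine change, the noise-averaged score of Hyvärinen (2005). Ehm (2011) develops the connection with unbiased risk estimation. On the line, the proper local rules of order two are affine in the second derivative of the log-density (Parry et al., 2012; Ehm and Gneiting, 2012). Parry (2013) noted that further candidates arise in several dimensions. The integrands in (6) are local rules of degree $K$ in the Hessian that are proper on Gaussian convolutions.

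**Tools.** Lemma 1 is the blindness of scores to the weights of isolated components (Wenliang and Kanagawa, 2020). The passage from pairs to a global ranking resembles a theorem of Saks and Yu (2005) in mechanism design. Appendix B uses divergence-free Newton tensors (Reilly, 1973) and rank-one tests from the calculus of variations (Ball, 1977).

## 6 Limitations and future work

The results concern Bayes denoisers with exact noise averaging. They do not show that a trained U-Net has mutual inversions on image benchmarks. Proposition 1 fixes $\gamma$ and does not model its selection by proxy shifts.

Coherence is a property of mean gaps. In AUROC, even reconstruction can fail in both directions: take $q=(1-\epsilon)\delta_0+\epsilon\delta_{e_b}$ and $u^-=\delta_0$ in Appendix A.1.

For general $g_\tau$, Theorem 2 leaves the concavity of (4) as a condition to check. We have made it explicit only for the classes in Theorems 3 and 4.

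## Appendix overview

- **Appendix A** proves Theorems 1 and 2.
- **Appendix B** computes the second variation of $H$ and proves Theorems 3 and 4.
- **Appendix C** proves Propositions 1 and 2.

Throughout, $c$ denotes positive constants that may change from line to line.

## A Proofs of the general characterization

### A.1 Proof of Theorem 1

**Lemma 1 (Distant clusters).** *Let $P^R=\sum_{k=1}^n\alpha_k\,p_k(\cdot-kRe_b)$, with fixed positive weights summing to one. As $R\to\infty$, $s_{P^R}(x+kRe_b)\to s_{p_k}(x)$, uniformly for $x$ in bounded sets.*

*Proof.* On $\{|Z|\le\sqrt R\}$, the other clusters have posterior mass at most $e^{-cR^2}$ and lie within distance $O(R)$. They change both arguments of $\Phi_\tau$ by $O(R^2e^{-cR^2})$. The complementary event has probability at most $e^{-cR}$, and on it $\Phi_\tau$ is bounded by a polynomial in $R$. ∎

We say that $P^R$ places $p_k$ at site $k$.

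*(b)⇒(c)⇒(a).* With $H(p)=S(p,p)$, propriety gives $\Delta(p,q)\ge H(q)-H(p)$. The second implication is immediate.

*(a)⇒(b).* Suppose $S(u^-,q)<S(q,q)$. Let $P_1$ place $q$ at site 1 with weight $1-\epsilon$, and $u^-$ at site 2 with weight $\epsilon$. Let $P_2$ exchange the sites. By Lemma 1, both $\Delta(P_1,P_2)$ and $\Delta(P_2,P_1)$ converge to

$$(1-\epsilon)\,[S(u^-,q)-S(q,q)]+\epsilon\,[S(q,u^-)-S(u^-,u^-)].$$

This is negative for small $\epsilon$, so the detector is not coherent.

*Tables.* If neither $s$ nor $-s$ is proper, there are laws with $S(p^-,q^-)<S(q^-,q^-)$ and $S(p^+,q^+)>S(q^+,q^+)$. Let $q$, $u^-$ and $u^+$ place the pairs $(q^-,q^+)$, $(p^-,q^+)$ and $(q^-,p^+)$, respectively, at two distant sites with equal weights. Lemma 1 gives

$$S(u^-,q)<S(q,q)<S(u^+,q).$$

Now let $P_i$ place $q$ at site $i$ with weight $1-\epsilon$, and $u^{\varepsilon_{ij}}$ at each site $j\ne i$ with weight $\epsilon/(n-1)$. As the sites separate,

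$$\Delta(P_i,P_j)\to S(u^{\varepsilon_{ij}},q)-S(q,q)+O(\epsilon).$$

For small $\epsilon$ this has the required sign. ∎

### A.2 Prescribing the posterior at every noise level

The next lemma separates the levels in (2). For a finitely supported law $\nu_\tau$, let $\nu_\tau^z(du)\propto e^{\langle z,u\rangle/\sigma_\tau}\nu_\tau(du)$.

**Lemma 2 (Decoupling).** *Let $\nu_1,\dots,\nu_T$ be finitely supported laws, and let $b_\tau\in\mathbb R^d$ satisfy $0<|b_1|<\dots<|b_T|$. There are finitely supported laws $p^R$, with an atom at $0$ and support in a ball of radius $O(R)$, with the following property.*

*For large $R$, every $\tau$ and every $|z|\le\sqrt R$, the level-$\tau$ posterior at $y=\sigma_\tau z$ is within total variation $e^{-cR^2}$ of $\nu_\tau^z$ translated by $Rb_\tau$.*

*Proof.* Put $\theta_\tau=1/(2\sigma_\tau^2)$ and $\theta_0=\infty$, so that $\theta_0>\theta_1>\dots>\theta_T$. Define the lines $\ell_0=0$ and $\ell_\tau(\theta)=\kappa_\tau-\theta|b_\tau|^2$. Choose the $\kappa_\tau$ successively so that $\ell_{\tau-1}$ and $\ell_\tau$ cross in $(\theta_\tau,\theta_{\tau-1})$.

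The slopes decrease with $\tau$. Hence $\ell_\tau(\theta_j)>\ell_{\tau-1}(\theta_j)$ for $\tau\le j$, and the reverse strict inequality holds for $\tau>j$. So $\ell_j$ is the unique highest line at $\theta_j$. Set

$$p^R\propto\delta_0+\sum_\tau e^{\kappa_\tau R^2}\int e^{\theta_\tau(|Rb_\tau+u|^2-|Rb_\tau|^2)}\,\delta_{Rb_\tau+u}\;\nu_\tau(du).$$

The level-$j$ posterior at $\sigma_jz$ multiplies the mass of each point $x$ by $e^{\langle z,x\rangle/\sigma_j-\theta_j|x|^2}$. Cluster $\tau$ then has mass $\exp(R^2\ell_\tau(\theta_j)+O(R^{3/2}))$, so cluster $j$ dominates. Within that cluster the quadratic exponents cancel, leaving exactly $\nu_j^z$. ∎

### A.3 Proof of Theorem 2

Assume that the detector is coherent, and hence proper.

*Step 1: stationarity holds for each posterior.* For a finitely supported law $\mu$ with mean $m$ and covariance $C\in\mathcal O$, define

$$U_\tau(\mu)=\int\nabla_r\Phi_\tau(x-m,C)\,\mu(dx),\qquad V_\tau(\mu)=\int\nabla_C\Phi_\tau(x-m,C)\,\mu(dx).$$

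Here $V_\tau$ is a symmetric matrix. Both quantities are unchanged by translating $\mu$. We show that both vanish.

Choose $\nu_\tau$ with covariances in $\mathcal O$, and take $p=p^R$ from Lemma 2. The product of the determinant and the discriminant of $C_{p,\sigma_\tau}(y)$ is real-analytic in $y$. For large $R$ it is nonzero at $y=0$. Hence $C_{p,\sigma_\tau}(y)\in\mathcal O$ for almost every $y$. Likewise, $\nu_\tau^z$ has covariance in $\mathcal O$ for almost every $z$.

The law $p^t\propto p+t\delta_0$ is defined for small $t$ of either sign, and $S(p^t,p)$ is minimal at $t=0$. At level $\sigma$, let $\pi_y$ be the posterior under $p$, and let $w=\varphi_\sigma(y)/p_\sigma(y)\le1/p(\{0\})$. The posterior under $p^t$ is $(\pi_y+tw\delta_0)/(1+tw)$. So at $t=0$,

$$\partial_tD=-wD,\qquad\partial_tC=w\,(DD^\top-C).$$

The contribution of level $\tau$ to $S(p^t,p)$ is $\int p_{\sigma_\tau}(y)\int\Phi_\tau(x-D^t,C^t)\,\pi_y(dx)\,dy$. The Lipschitz bound allows differentiation under the integral, which gives

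$$\sum_\tau\mathbb E\big[\langle U_\tau(\pi),D\rangle+\langle V_\tau(\pi),DD^\top-C\rangle\big]=0. \tag{7}$$

In the $\tau$-th term, $\pi$, $D$ and $C$ are taken at level $\tau$ and $y=\sigma_\tau Z$.

Let $R\to\infty$. The event $|Z|>\sqrt R$ contributes at most a polynomial in $R$ times $e^{-cR}$. Off this event, Lemma 2 gives $D=Rb_\tau+O(1)$ and $C=O(1)$. Also $U_\tau(\pi)$ and $V_\tau(\pi)$ are bounded there, and they converge almost surely to $U_\tau(\nu_\tau^Z)$ and $V_\tau(\nu_\tau^Z)$. Dividing (7) by $R^2$ therefore yields

$$\sum_\tau b_\tau^\top\,\mathbb E V_\tau(\nu_\tau^Z)\,b_\tau=0.$$

This polynomial identity holds on an open set of tuples $(b_\tau)$. Hence $\mathbb EV_\tau(\nu_\tau^Z)=0$ for each $\tau$.

Replacing $\nu_\tau$ by $\nu_\tau^a$ gives $\mathbb EV_\tau(\nu_\tau^{a+Z})=0$ for almost every $a$. Gaussian convolution is injective on bounded functions, so $V_\tau(\nu_\tau^z)=0$ for almost every $z$. By continuity at $z=0$, $V_\tau(\nu_\tau)=0$. Since $\nu_\tau$ was arbitrary, the $V$ terms in (7) vanish identically. Dividing (7) by $R$ and repeating the argument handles $U_\tau$. Thus

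$$U_\tau\equiv0,\qquad V_\tau\equiv0. \tag{8}$$

*Step 2: each rule is a cubic in $r$.* Drop the index $\tau$. Let $\lambda$ be a finitely supported signed measure that annihilates all polynomials of degree at most two.

Given $m$ and $C\in\mathcal O$, choose a finitely supported $\mu$ with these moments that charges every atom of $\lambda$. This is possible because $C\succ0$. For small $\epsilon$, the law $\mu+\epsilon\lambda$ has the same moments. Applying (8) to both laws shows that

$$(m,C)\mapsto\int\Phi(x-m,C)\,\lambda(dx)$$

has zero gradient on $\mathbb R^d\times\mathcal O$. This function is locally Lipschitz and $\mathcal O$ has full measure in $\mathbb S_+$, so it is constant.

A function annihilated by every such $\lambda$ is a polynomial of degree at most two. Hence $\Phi(\cdot-m,C)-\Phi(\cdot,0)$ is such a polynomial for all $m$ and $C$. In particular, all fourth differences of the continuous function $\Phi(\cdot,0)$ vanish, so it is a polynomial of degree at most three. We obtain

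$$\Phi_\tau(r,C)=\Gamma_\tau(r)+r^\top A_\tau(C)r+\langle a_\tau(C),r\rangle+a^0_\tau(C), \tag{9}$$

with $\Gamma_\tau$ a homogeneous cubic and $A_\tau$ symmetric. The coefficients inherit the regularity of $\Phi_\tau$ by interpolation in $r$.

*Step 3: identifying the coefficients.* Propriety with $q=\delta_0$ gives $s_{p^R}(0)\ge s_{\delta_0}(0)$. By (9) and Lemma 2,

$$s_{p^R}(0)=-R^3\sum_\tau\Gamma_\tau(b_\tau)+O(R^2).$$

Thus $\sum_\tau\Gamma_\tau(b_\tau)\le0$ on an open set that is symmetric under $b\mapsto-b$. The sum is odd, so it vanishes there, and every $\Gamma_\tau$ is zero.

Now $U_\tau=0$ says that $a_\tau=0$. Put $g_\tau(C)=\langle A_\tau(C),C\rangle+a_\tau^0(C)$. Then $V_\tau=0$ says that $\nabla g_\tau=A_\tau$ on $\mathcal O$. Since $g_\tau$ is locally Lipschitz and $A_\tau$ is continuous, this holds on all of $\mathbb S_+$. Hence $\Phi_\tau=\Phi_{g_\tau}$.

*Step 4: concavity.* Consider any detector with rules $\Phi_{g_\tau}$. Along $p^t=p+t(q-p)$, differentiating the posterior covariance gives

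$$\partial_t\big[p^t_\sigma(y)\,g(C^t(y))\big]=\int\varphi_\sigma(y-x)\,\Phi_g\big(x-D^t(y),C^t(y)\big)\,(q-p)(dx).$$

Also $S(p,p)=H(p)$, because $rr^\top-C$ has posterior mean zero. Integrating over $y$ gives

$$S(p,q)=H(p)+\partial_tH(p^t)\big|_{t=0^+}. \tag{10}$$

So propriety says that $H$ lies below each of its tangents, which is equivalent to concavity. Together with Theorem 1, this proves the characterization.

*Step 5: the sufficient condition.* Let $g$ be concave with $\nabla g\succeq0$. If $\mu$ has moments $(m,C)$, then for any $(m',C')$,

$$\int\Phi_g(x-m',C')\,\mu(dx)=g(C')+\langle\nabla g(C'),\,C-C'+(m-m')(m-m')^\top\rangle\ge g(C). \tag{11}$$

Take $\mu$ to be the posterior under $q$, and $(m',C')$ the posterior moments under $p$. Integrating against $q_\sigma$ and summing over levels gives propriety.

*Step 6: monotonicity when $T=1$.* Dividing $s_{p^R}(0)\ge s_{\delta_0}(0)$ by $R^2$ gives $\mathbb E\,\nabla g(\operatorname{Cov}\nu^Z)\succeq0$ for every finitely supported $\nu$. Fix $C$. Let $\nu$ be the law of $n^{-1/2}C^{1/2}\sum_{i\le n}\zeta_i$, with independent $\zeta_i$ uniform on $\{\pm1\}^d$. Then

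$$\operatorname{Cov}\nu^z=C^{1/2}\operatorname{diag}\Big(\operatorname{sech}^2\frac{(C^{1/2}z)_j}{\sigma\sqrt n}\Big)C^{1/2}.$$

This converges boundedly to $C$ as $n\to\infty$. Hence $\nabla g(C)\succeq0$. ∎

## B Proofs for spectral readouts

### B.1 The second variation

Take $T=1$ and $\sigma=1$, and write $\rho=p*\varphi_1$. Assume that $g$ is a polynomial or that $d=1$. In the second case, the regularity of $\Phi_g$ makes $g''$ continuous on $(0,\infty)$ and bounded on bounded sets. Write $g'$ and $g''$ for derivatives viewed as linear and bilinear forms, and define

$$\mathcal Q_p(h)=\int\Big(2g'(C)[\nabla h\nabla h^\top]-g''(C)[\nabla^2h,\nabla^2h]\Big)\rho\,dy.$$

**Lemma 3.**

*(a) $H$ is concave if and only if $\mathcal Q_p(h)\ge0$ for every $p$ other than a point mass and every $h(y)=\mathbb E_p[f(X)\mid y]$ with $f$ bounded.*

*(b) If $H$ is concave and the support of $p$ has nonempty interior, then $\mathcal Q_p(h)\ge0$ for every $h\in C_c^\infty(\mathbb R^d)$.*

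*(c) If $H$ is concave, then $g''(C_0)[vv^\top,vv^\top]\le0$ for all $C_0\succ0$ and all $v$.*

*Proof.* (a) Near an interior point $p$, a segment of laws has the form $(1+tf)p$ with $f$ bounded and centered. Its noisy density is $(1+th)\rho$. By (1), its posterior covariance is

$$C+\nabla^2\log(1+th)=C+t\nabla^2h-t^2(h\nabla^2h+\nabla h\nabla h^\top)+O(t^3).$$

The functions $h$ and $C$ and all their derivatives are posterior cumulants of bounded variables, so they are bounded. Expanding (4) shows that the second derivative of $H$ at $t=0$ is $-\mathcal Q_p(h)$. Adding a constant to $f$ does not change $\mathcal Q_p(h)$.

(b) The form $\mathcal Q_p$ is continuous on the Sobolev space $\mathcal H$ with squared norm $\int(|h|^2+|\nabla h|^2+|\nabla^2h|^2)\rho$. Let $\mathcal M$ be the closed complex span of the functions in (a). It suffices to show that $C_c^\infty\subset\mathcal M$. Put

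$$L(y)=\int e^{\langle x,y\rangle-|x|^2/2}\,p(dx),\qquad k_x(y)=e^{\langle x,y\rangle}/L(y).$$

The first two derivatives of $\log L$ are bounded, and $\rho$ has Gaussian tails. So $x\mapsto k_x$ is an entire map from $\mathbb C^d$ to $\mathcal H$.

We have $\mathbb E_p[f\mid y]=\int f(x)e^{-|x|^2/2}k_x(y)\,p(dx)$. Concentrating $f$ near a point shows that $k_x\in\mathcal M$ for every $x$ in the support of $p$. By analytic continuation in $\mathcal H/\mathcal M$, this holds for all $x\in\mathbb C^d$. For $h\in C_c^\infty$, Fourier inversion of $hL$ writes $h$ as an integral of the functions $k_{i\omega}$ against a Schwartz weight. Their norms grow at most quadratically in $\omega$, so $h\in\mathcal M$.

(c) Let $p$ be proportional to $e^{|x|^2/2}$ times the uniform law on a centered ellipsoid with covariance $C_0$. Then

$$D(0)=0,\qquad C(0)=C_0. \tag{12}$$

Apply (b) to $h=n^{-2}\chi(y)\cos(n\langle v,y\rangle)$ with $\chi\in C_c^\infty$. Letting $n\to\infty$ gives $\int g''(C)[vv^\top,vv^\top]\chi^2\rho\le0$. Now concentrate $\chi$ at $0$. ∎

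### B.2 Proof of Theorem 3

Sufficiency in both parts follows from Theorem 2. For necessity, $\Phi_g$ depends on $r$ only through $|r|$, so $\nabla g(C)$ is a multiple of $I$. Thus $g$ is constant on each convex set $\{C:\operatorname{tr}C=t\}$. So $g=\psi(\operatorname{tr}C)$, which gives (5) at every level.

*(ii)* Theorem 2 gives $\psi'\ge0$. Restricting to laws on a line gives the one-dimensional detector with $g=\psi$. After rescaling, Lemma 3(c) gives $\psi''\le0$.

*(i)* The coefficient $\psi_\tau'(\operatorname{tr}C)$ of $|r|^2$ does not change when the smallest eigenvalue of $C\in\mathcal O$ is varied slightly. So $\psi'_\tau$ is a constant $c_\tau$, and

$$S(p,q)-S(q,q)=\sum_\tau c_\tau\,\mathcal E(\sigma_\tau),\qquad\mathcal E(\sigma)=\int|D_{p,\sigma}-D_{q,\sigma}|^2q_\sigma.$$

It remains to show that each $c_j\ge0$. Work on a line. Take $q=B_m$ and $p\propto q+\epsilon\delta_0$, with $\epsilon=e^{-m^2/2\sigma_j^2}$. Then $D_q=m\tanh(my/\sigma^2)$ and $D_p=D_q/(1+w)$, where

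$$w=\epsilon\varphi_\sigma/q_\sigma=\epsilon\,e^{m^2/2\sigma^2}\operatorname{sech}(my/\sigma^2).$$

With $w$ evaluated at $y=\sigma Z$, this gives

$$\frac{\mathcal E(\sigma)}{\epsilon m^2}=\mathbb E\Big[\tanh^2(mZ/\sigma)\,\frac{w}{(1+w)^2}\Big].$$

Let $m\to\infty$.

- If $\sigma=\sigma_j$, the event $1\le mZ/\sigma\le2$ makes the right side at least $c/m$.
- If $\sigma>\sigma_j$, then $w\le e^{-cm^2}$.
- If $\sigma<\sigma_j$, then $w\ge e^{cm^2}$ outside an event of probability at most $e^{-cm^2}$.

So the $j$-th level dominates, and propriety forces $c_j\ge0$. ∎

### B.3 Proof of Theorem 4

*Reduction to symmetric polynomials.* If $\Phi$ is coherent, then $\Phi=\Phi_g$ for an orthogonally invariant polynomial $g$. Fix $C_0\succ0$. By Theorem 2 and Lemma 3(c), the polynomial $t\mapsto g(C_0+tvv^\top)$ is nondecreasing and concave on $[0,\infty)$. It is therefore affine.

Thus $g(\operatorname{diag}\lambda)$ is symmetric and affine in each $\lambda_i$. Up to a constant,

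$$g=\sum_{k=1}^dc_kE_k,\qquad c_k=\beta_k\binom dk^{-1}.$$

Set $\beta_{d+1}=c_{d+1}=0$. Then $g=\sum_K(\beta_K-\beta_{K+1})g_K$. It remains to prove that, for such $g$, the functional $H$ is concave exactly when $\beta_1\ge\dots\ge\beta_d\ge0$.

*Integration by parts.* For smooth $u$, the Piola identity says that $\operatorname{cof}(tI+\nabla^2u)$ has divergence-free rows. Comparing powers of $t$ shows the same for each $\nabla E_k(\nabla^2u)$.

By (1), $C$ is a Hessian, so $\nabla g(C)$ is divergence-free. The same holds for $\nabla g(C+t\nabla^2w)$, for any smooth $w$. Differentiating in $t$ shows that the symmetric matrix field $N_w=g''(C)[\nabla^2w,\cdot\,]$ is divergence-free. For $h$ as in Lemma 3(a) or 3(b),

$$\int\rho\,\langle N_h,\nabla^2h\rangle=\int h\,\langle N_h,\nabla^2\rho\rangle=\int h\,\langle N_\rho,\nabla^2h\rangle=-\int\langle N_\rho,\nabla h\nabla h^\top\rangle.$$

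The middle step is the symmetry of $g''$. There are no boundary terms, because $\rho$ is a Schwartz function while $h$ and $C$ are bounded together with their derivatives. Since $\nabla^2\rho/\rho=C-I+\xi\xi^\top$, we obtain

$$\mathcal Q_p(h)=\int W_y(\nabla h)\,\rho\,dy,\qquad W_y(v)=2g'(C)[vv^\top]+g''(C)[C-I+\xi\xi^\top,\ vv^\top]. \tag{13}$$

*Computing $W_y$.* Let $|v|=1$. Write $C_v$ for the compression of $C$ to $v^\perp$, and $\xi_v$ for the projection of $\xi$. Expanding in principal minors gives

$$E_k(C+tvv^\top)=E_k(C)+tE_{k-1}(C_v),\qquad E_0=1. \tag{14}$$

So $g'(C)[vv^\top]=G(C_v)$, where $G=\sum_kc_kE_{k-1}$. Differentiating in $C$ gives $g''(C)[M,vv^\top]=G'(C_v)[M_v]$.

On matrices of size $d-1$ we have $E_j'(M)[M]=jE_j(M)$ and $E_j'(M)[I]=(d-j)E_{j-1}(M)$. The coefficient of $E_{k-1}(C_v)$ in $2G(C_v)+G'(C_v)[C_v-I]$ is therefore $(k+1)c_k-(d-k)c_{k+1}$. For $k<d$ we have $(d-k)\binom d{k+1}^{-1}=(k+1)\binom dk^{-1}$. Hence

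$$W_y(v)=\sum_{k=1}^d(k+1)\binom dk^{-1}(\beta_k-\beta_{k+1})\,E_{k-1}(C_v)+G'(C_v)[\xi_v\xi_v^\top]. \tag{15}$$

*Sufficiency.* Suppose $\beta_1\ge\dots\ge\beta_d\ge0$. The sum in (15) is nonnegative because $C_v\succeq0$. The last term is nonnegative by (14) in dimension $d-1$, since all $c_k\ge0$. Lemma 3(a) now shows that $H$ is concave.

*Necessity.* Choose $p$ as in (12). Apply Lemma 3(b) and (13) to $h=n^{-1}\chi(y)\cos(n\langle v,y\rangle)$. Letting $n\to\infty$ and then concentrating $\chi$ at $0$ gives $W_0(v)\ge0$.

At $y=0$ we have $\xi=0$, and $C_0\succ0$ is arbitrary. So the sum in (15) is nonnegative for every $C_v\succeq0$. Take $C_v$ to be $t$ times a projection of rank $k-1$. The sum becomes a polynomial in $t$ of degree at most $k-1$, and its coefficient of $t^{k-1}$ is a positive multiple of $\beta_k-\beta_{k+1}$. Letting $t\to\infty$ gives $\beta_k\ge\beta_{k+1}$.

*Formula (6).* At $y=x+Z$ we have $r=-(\xi+Z)$ and $\nabla\xi=J-I$. The field $A=\nabla g_K(J)$ is divergence-free, so Stein's lemma gives

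$$\mathbb E\,\xi^\top AZ=\mathbb E\langle A,J-I\rangle,\qquad\mathbb E\,Z^\top AZ=\mathbb E\operatorname{tr}A.$$

Hence $s_p(x)=\mathbb E[g_K+\langle A,J-I\rangle+\xi^\top A\xi]$. With $\bar E_k=E_k/\binom dk$, the first two terms telescope:

$$g_K+\langle A,J-I\rangle=\sum_{k=1}^K\big[(k+1)\bar E_k-k\bar E_{k-1}\big]=(K+1)\bar E_K-1.\qquad∎$$

## C Proofs for two-point models

We identify the line through $e_b$ with $\mathbb R$. Under $B_a$, the denoiser is $a\tanh(ay/\sigma^2)$ and the posterior variance is $a^2\operatorname{sech}^2(ay/\sigma^2)$.

### C.1 Proof of Proposition 1

Let $f^R_\tau(a,x)$ and $f^J_\tau(a,x)$ be the reconstruction and sensitivity statistics of the model $B_a$ at the inputs $\pm x$. All the sensitivity matrices have rank one, so

$$f_\tau^J(a,x)=c_\tau\,a^k\,\mathbb E\operatorname{sech}^l\big(a(x+\sigma_\tau Z)/\sigma_\tau^2\big),\qquad c_\tau>0.$$

Here $(k,l)$ is $(2,2)$, $(4,4)$ or $(2,4)$ for the three statistics, respectively. The diagonal value $f_\tau^R(a,a)$ has the same form with $(k,l)=(2,2)$.

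The expectations are smooth in $(a,x)$ and equal $1$ at $a=0$. So we can fix a small $m>0$ such that, for all $\tau$,

$$\partial_af_\tau^J(m,m)>0,\qquad\tfrac{d}{da}f^J_\tau(a,a)\big|_{a=m}>0,\qquad\tfrac{d}{da}f^R_\tau(a,a)\big|_{a=m}>0.$$

In contrast, $\partial_af^R_\tau(m,m)=0$, because reconstruction is proper.

We may assume that $\epsilon$ is small. For small $\delta>0$, put $m'=m-\delta$ and

$$P=(1-\epsilon)B_m(\cdot-R)+\epsilon B_{m'}(\cdot+R).$$

Let $Q$ be the reflection of $P$ through the origin. We first compute in the limit $R\to\infty$, using Lemma 1. Its proof also covers the atom probabilities $\pi_i$, whose gradients are $\pi_i(x_i-D)/\sigma^2$.

Under $P$, each statistic $f$ equals $f(m,m)$ with probability $1-\epsilon$ and $f(m',m')$ otherwise. The first value exceeds the second by an amount of order $\delta$. So all statistics are increasing affine functions of one indicator, with standard deviations of order $u=\delta\sqrt\epsilon$.

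The first standardization divides each statistic by a number of order $u+\eta$. Both aggregates then have standard deviation of order $u/(u+\eta)$, so their second denominators are also comparable. Up to an increasing affine map, the score is therefore

$$F=\gamma\sum_\tau a_\tau f^R_\tau+(1-\gamma)\sum_\tau w_\tau b_\tau f_\tau^J.$$

Here $w$ is the vector of convex weights. The numbers $a_\tau$ and $b_\tau$ lie between positive constants that do not depend on $\delta$, $\epsilon$, $\eta$ or $w$.

For small $\delta$, it follows that $F(m',m)-F(m,m)\le-c\delta$. A sample from $Q$ scores $F(m',m)$ with probability $1-\epsilon$. So it scores strictly below an independent ID sample with probability at least $(1-\epsilon)^2$, and the AUROC is at most $2\epsilon$. The mean gap is

$$(1-\epsilon)[F(m',m)-F(m,m)]+\epsilon\,[F(m,m')-F(m',m')]\le-(1-\epsilon)c\delta+O(\epsilon\delta)<0.$$

These strict inequalities persist for large finite $R$, uniformly in $w$. Reflection gives the same conclusions for $(Q,P)$. ∎

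### C.2 Proof of Proposition 2

*(i)* By Theorem 2, $\Delta(\delta_0,\delta_{e_b})=e_b^\top Me_b$, where $M=\sum_\tau\nabla g_\tau(0)$. Under $B_m$, at the inputs $0$ and $\pm m$, we have $|r|\le2m$ and $\|C\|\le m^2$. Since $\nabla g_\tau$ is locally Lipschitz,

$$\Phi_{g_\tau}(r,C)=g_\tau(0)+r^\top\nabla g_\tau(0)\,r+O(m^4).$$

Also $|D(y)|\le m^2|y|/\sigma^2$. Hence $\Delta(B_m,\delta_0)=-m^2e_b^\top Me_b+O(m^3)$, which is negative for small $m$.

*(ii)* Let $v(y)=m^2\operatorname{sech}^2(my/\sigma^2)$. At the input $0$ we have $|r|^2=m^2-v$. Since $\psi'\ge0$ and $\psi'(v)=0$ for $v\ge m^2/2$,

$$\Phi=\psi(v)+\psi'(v)(m^2-2v)\ge\psi(v).$$

The mean ID score is $H(B_m)=\mathbb E\,\psi(v(m+\sigma Z))$. The function $\psi\circ v$ is even, nonconstant and nonincreasing in $|y|$. A centered Gaussian gives each bounded centered interval more mass than a shifted one does, as in the proof of Theorem 1 of Javid et al. Integrating over level sets gives

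$$\Delta(B_m,\delta_0)\ge\mathbb E\,\psi(v(\sigma Z))-\mathbb E\,\psi(v(m+\sigma Z))>0.\qquad∎$$
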